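# Best Consensus Motifs Are Hard to Approximate Even When a Perfect Motif Exists

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the approximability of the best consensus motif (BCM) problem of Tateishi, Maruyama and Miyano in terms of the string length, assuming NP ≠ RP. The input is an arbitrary set of $m$ pairs $(\alpha,\beta)$ of distinct strings of length at most $n$. The task is to find a motif, built from letter classes and gaps of variable length, that accepts $\alpha$ and rejects $\beta$ for as many pairs as possible. A motif that inspects only one letter, or only the length, always achieves $m/(9n)$ pairs. We prove that this is essentially optimal. For every $\epsilon>0$, it is NP-hard under randomized reductions to distinguish samples on which one regular pattern achieves *all* pairs from samples on which every motif separates at most $m/n^{1-\epsilon}$ pairs. This holds for binary strings, even if the two strings of each pair differ in one position. Consequently, unless NP = RP, regular patterns cannot be learned in polynomial time to accuracy $1/2+n^{-\epsilon/2}$ by any Boolean function of $n^{1-\epsilon}$ motifs. We also prove that deciding whether a perfect motif exists is NP-complete. The main tool is a structure theorem for motifs on strings with long runs.

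Keywords: hardness of approximation, computational learning theory, genome informatics

## 1 Introduction

The PROSITE database [5] describes protein families by patterns such as [AG]-$x(4)$-G-K-[ST] and C-$x(2,4)$-C-$x(3)$-[LIVMFYWC]-$x(8)$-H-$x(3,5)$-H. A bracket lists the residues permitted at one position, $x(l)$ skips $l$ residues, and $x(i,j)$ skips between $i$ and $j$ residues. One would like to compute such a pattern from sequences that have a property and sequences that lack it. Exact methods rely on search with pruning [20], which has no polynomial bound on its running time.

Tateishi, Maruyama and Miyano [21] formulated this task as the *best consensus motif* (BCM) problem. A pair $(\alpha,\beta)$ is *good* for a motif that accepts $\alpha$ and rejects $\beta$, and the number of good pairs is to be maximized. They proved NP-completeness for the type $\Omega_1$, which has only letter classes, and for the type $\Omega_\infty$, which also has gaps of variable length. For $\Omega_1$ they gave an algorithm whose guarantee decays exponentially with the string length $n$. Their main open problem was to find an efficient algorithm with a good guarantee for $\Omega_\infty$. They also left open whether a *perfect* motif of type $\Omega_\infty$, for which all pairs are good, can be found efficiently when one exists.

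This paper answers both questions. The ratio $9n$ is easy to obtain, and our main theorem excludes the ratio $n^{1-\epsilon}$ unless NP = RP. The theorem applies even to samples that have a perfect *regular pattern*, that is, a perfect motif made of single letters and unbounded gaps. It extends to classifiers that combine up to $n^{1-\epsilon}$ motifs in any way, such as decision trees of that size over patterns [3]. This exponent is also optimal, since $n$ motifs suffice to read a binary string completely. The main theorem concerns arbitrary sets of pairs, as in the definition of [21]. Samples of the product form $P\times N$ are discussed in Section 6.

We know of no published inapproximability bound for the BCM problem. The consistency problem for regular patterns is NP-complete [17], and finding a best word-association pattern is MAX SNP-hard [19]. Hardness results for rigid gapped patterns and positive examples alone appear in [16]. Feldman [11] proved optimal hardness of maximizing agreements with monomials, which are the binary motifs of type $\Omega_1$; his samples necessarily contain noise. Related worst-case lower bounds are known for learning automata [7], intersections of halfspaces [14] and decision trees [15], the last from a coding problem. Lower bounds for arbitrary hypotheses are known for subsequence languages [2] and regular expressions [4], under cryptographic or average-case assumptions.

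The reduction in [21] uses auxiliary examples to force the shape of the motif. We cannot do this, because we must control motifs that fail on nearly all examples. Moreover, a motif with variable gaps is nondeterministic and may keep many alignments alive at once. We show that, on strings with few runs of comparable length, the places where moving the last boundary changes the motif's answer are predicted by a short list of deterministic programs with small memory. We then encrypt the position of that boundary in the earlier runs, using a linear code. If the code has a word of small weight, a regular pattern can decrypt the position. If the code has large distance, no program with small memory can do so.

Several ingredients come from earlier work. We reduce from the minimum distance problem [6, 8, 9], and our encryption of a bit follows Alekhnovich [1]. Its security comes from the "bounded independence plus noise" method of Haramaty, Lee and Viola [13], in the form given by Forbes and Kelley [12]. Expanding gaps into optional symbols is standard in pattern matching [18], and following the ends of a reachable set by crossing paths is familiar from oriented percolation [10].

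Section 2 gives the definitions, and Section 3 proves the structure theorem. Section 4 contains the hardness results, and Section 5 the matching algorithm.

## 2 Best Consensus Motif Problem

Let $\Sigma$ be a finite alphabet. We write $\Sigma^+$ for the set of nonempty strings and $\Sigma^{[i,j]}$ for the set of strings whose length lies between $i$ and $j$. Intervals such as $[a,b]$ and $(a,b]$ are sets of integers. Logarithms are to base 2.

**Definition 1** ([21]) Let
$$\Omega_1=\{z\mid\emptyset\ne z\subseteq\Sigma\},\qquad \Omega_\infty=\Omega_1\cup\{\Sigma^+\}\cup\{\Sigma^{[i,j]}\mid 1\le i\le j\}.$$
A *motif of type* $\Omega$ is a sequence $\pi=\pi_1\cdots\pi_p$ of *components* from $\Omega$. It *accepts* the strings $w_1\cdots w_p$ with $w_i\in\pi_i$ and rejects all others. A *yes-no sample* $S$ is a set of $m$ pairs $(\alpha,\beta)$ of distinct nonempty strings, and $n$ denotes the greatest length of these strings. The number of pairs that are good for $\pi$ is $\mathrm{cost}(S,\pi)$. The BCM problem for $\Omega$ is to maximize this number over motifs of type $\Omega$.

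An algorithm has *ratio* $\rho$ if it achieves at least $1/\rho$ times the maximum. A motif *separates* a pair if it accepts exactly one of its strings, and $\mathrm{sep}(S,\pi)$ counts the separated pairs. Thus $\mathrm{cost}(S,\pi)\le\mathrm{sep}(S,\pi)$. Both numbers are computable in polynomial time by dynamic programming.

**Example 1** A *regular pattern* is a motif whose components are single letters or $\Sigma^+$. We call the latter *variables* and write them as $x$. Let $a\ge2$ and $b\ge1$. The longest prefix of $xxx\cdots$ that accepts $0^a1^b$ has $a+b$ components. The longest such prefix of $00x00x00x\cdots$ has $3\lfloor(a+1)/3\rfloor$ components. Thus a regular pattern can add and round, which we exploit in Section 4.

Our hard samples use only the letters 0 and 1. On such strings a class $z$ acts as $z\cap\{0,1\}$, so the lower bounds hold for every alphabet with at least two letters. In Sections 3 and 4 we take $\Sigma=\{0,1\}$.

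A motif is *reduced* if it has at most $n$ components, each of which is $0$, $1$ or $\Sigma^{[i,j]}$ with $j\le n$. A motif that accepts some string of length at most $n$ agrees with a reduced motif on all such strings. For $n\ge3$ there are at most $n^{3n}$ reduced motifs.

**Definition 2** A *read-once program of width* $W$ reads a fixed number of items from left to right. It has a fixed initial state and at most $W$ states after each step. The next state is an arbitrary function of the step number, the current state and the item read. The output is a function of the final state.

Our randomized reductions run in polynomial time and err with probability $o(1)$. A randomized polynomial-time algorithm for a problem that is NP-hard in this sense gives NP ⊆ BPP, and hence NP = RP.

## 3 Motifs on Strings with Long Runs

Fix an even integer $k\ge4$ and an integer $\Lambda\ge1$, and put $n=2\Lambda k$. A sequence $\ell=(\ell_1,\dots,\ell_{k-2})$ is *admissible* if its entries lie in $[\Lambda,3\Lambda]$ and have sum $n-4\Lambda$. For $q\in[\Lambda,3\Lambda]$ let
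$$w(\ell,q)=0^{\ell_1}1^{\ell_2}\cdots0^{\ell_{k-3}}1^{\ell_{k-2}}\;0^q1^{4\Lambda-q}.$$
This string has length $n$ and consists of $k$ runs. A value $q\in(\Lambda,3\Lambda]$ is *critical* for $\pi$ and $\ell$ if $\pi$ separates $w(\ell,q)$ from $w(\ell,q-1)$.

The point of the following theorem is that the number of programs does not depend on $\Lambda$ or on the length of the motif.

**Theorem 1** *For every motif $\pi$ of type $\Omega_\infty$ there is a family of at most $1440k^4$ read-once programs of width $n^6$, reading $\ell_1,\dots,\ell_{k-2}$, with the following property. For every admissible $\ell$, each critical value for $\pi$ and $\ell$ is the output of some program of the family on $\ell$.*

**Proof.** We may assume that $\pi$ is reduced and accepts some string $w(\ell,q)$. Replace each component $\Sigma^{[i,j]}$ by $i$ wildcards that match exactly one letter and $j-i$ *optional* wildcards that match at most one letter. Together with the letters of $\pi$, this gives a sequence of *tokens* $\tau_1\cdots\tau_H$ with $H\le n^2$. Tokens that are not optional are *mandatory*. We identify an interval $(s,t]$ with the tokens $\tau_{s+1}\cdots\tau_t$. Since $\pi$ accepts a string of length $n$ with $k$ runs, we have:

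(A) There are at most $2\Lambda k$ mandatory tokens.

(B) At most $k-1$ disjoint intervals can each contain both a token 0 and a token 1.

Let $\sigma_j$ be the letter of the $j$th run. For $1\le j\le k-2$ and positions $s,t\in[0,H]$, write $s\to_j t$ if $(s,t]$ matches $\sigma_j^{\ell_j}$. This holds exactly when

1. $t-s\ge\ell_j$,
2. $(s,t]$ has at most $\ell_j$ mandatory tokens, and
3. $(s,t]$ has no token $1-\sigma_j$.

*Fact 1.* If $s\to_jt$ and $s'\to_jt'$, then $\min(s,s')\to_j\min(t,t')$ and $\max(s,s')\to_j\max(t,t')$.

*Proof.* There is nothing to prove unless one interval contains the other. In that case each new interval contains the smaller one and lies in the larger one. It inherits condition 1 from the smaller, and conditions 2 and 3 from the larger. □

Put $G_0=[0,H]$ and $F_0=R_0=\{0\}$. For $j\ge1$, let $G_j$, $F_j$ and $R_j$ be the images under $\to_j$ of $[0,H]$, $G_{j-1}$ and $R_{j-1}$, respectively. Then $R_j\subseteq F_j\subseteq G_j$, and $R_j$ is the set of positions reachable after $j$ runs. The set $G_j$ depends only on $\ell_j$, and $F_j$ depends only on $\ell_{j-1}$ and $\ell_j$.

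For $j\ge1$, a position $t$ lies in $G_j$ exactly when $t\ge\ell_j$ and $(t-\ell_j,t]$ has no token $1-\sigma_j$. In that case $t-\ell_j\to_jt$.

*Fact 2.* Let $j\ge1$ and $u<v<u'$, where $u,u'\in G_j$ and $v\notin G_j$. Then $(u,v]$ contains a token $1-\sigma_j$, and $u'>u+\Lambda$.

*Proof.* Let $v_0\le v$ be the first position after $u$ outside $G_j$. Since $v_0-1\in G_j$, we have $\tau_{v_0}=1-\sigma_j$. Hence $u'-\ell_j\ge v_0>u$. □

A *block* of $F_j$ or of $R_j$ is a maximal nonempty subset of the form $G_j\cap[a,b]$. Its least and greatest elements are its *left end* and *right end*. A block need not consist of consecutive integers.

CLAIM 1. Each $F_j$ has at most $12k$ blocks.

*Proof.* This is clear for $j\le1$, since $F_1=G_1$. Let $j\ge2$, and suppose that there are $p+1$ blocks. Choose
$$s_1<t_1<s_2<\dots<t_p<s_{p+1},\qquad s_i\in F_j,\quad t_i\in G_j\setminus F_j,$$
and choose $u_i\in G_{j-1}$ with $u_i\to_js_i$. No element of $G_{j-1}$ leads to $t_i$, while $t_i-\ell_j\to_jt_i$. Thus $t_i-\ell_j\notin G_{j-1}$. Moreover,
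$$u_i<t_i-\ell_j<u_{i+1},$$
since otherwise Fact 1 would give $u_i\to_jt_i$ or $u_{i+1}\to_jt_i$.

By Fact 2 for $G_{j-1}$, the interval $(u_i,t_i]$ contains a token $\sigma_j$, and $u_{i+1}>u_i+\Lambda$. This interval satisfies condition 1, so it violates condition 2 or 3. It therefore contains more than $\Lambda$ mandatory tokens, or it contains both a 0 and a 1.

For $i+4\le p$ we have $t_i<u_{i+1}+3\Lambda<u_{i+4}$. The intervals $(u_i,t_i]$ with $i=1,5,9,\dots$ are thus disjoint. By (A) and (B), $\lceil p/4\rceil\le3k-1$. □

For a position $a$, define the following values whenever the sets concerned are nonempty:
$$\varphi_j(a)=\min\{t\mid s\to_jt\text{ for some }s\in G_{j-1},\ s\ge a\},$$
$$\psi_j(a)=\max\{t\mid s\to_jt\text{ for some }s\in G_{j-1},\ s\le a\}.$$
These maps depend only on $\ell_{j-1}$ and $\ell_j$.

CLAIM 2. Let $j\ge1$. Each left end of a block of $R_j$ is either a left end of a block of $F_j$, or equals $\varphi_j(a)$ for a left end $a$ of a block of $R_{j-1}$. The same holds for right ends and $\psi_j$.

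*Proof.* Let $t$ be a left end for $R_j$ but not for $F_j$. Then its predecessor $t^-$ in $G_j$ exists and lies in $F_j\setminus R_j$. Choose $u\in G_{j-1}$ with $u\to_jt^-$, and $v\in R_{j-1}$ with $v\to_jt$. Clearly $u\notin R_{j-1}$. Also $u<v$, since otherwise Fact 1 gives $v\to_jt^-$. Hence the left end $a$ of the block of $R_{j-1}$ containing $v$ satisfies $u<a\le v$, and $\varphi_j(a)\le t$.

Suppose that $t'=\varphi_j(a)<t$, so that $t'\le t^-$. Choose $v'\in G_{j-1}$ with $v'\ge a$ and $v'\to_jt'$. Then $v''=\min(v,v')$ lies in $G_{j-1}\cap[a,v]\subseteq R_{j-1}$, and Fact 1 gives $v''\to_jt'$. Applying Fact 1 to this relation and to $u\to_jt^-$ gives $v''\to_jt^-$. This contradicts $t^-\notin R_j$.

For right ends, reverse the order in this argument. □

For a set $B$ of positions, let $Q(B)$ be the set of $q\in[\Lambda,3\Lambda]$ such that $(s,H]$ matches $0^q1^{4\Lambda-q}$ for some $s\in B$.

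CLAIM 3. If $B=G_{k-2}\cap[a,b]$, then $Q(B)$ is a union of at most five intervals.

*Proof.* Let $e$ be the index of the last token 0, or 0 if there is none. For $s\ge e$, a match remains valid when $q$ decreases. These positions together contribute at most one interval.

A position $s<e$ can contribute only if $(s,e]$ has no token 1. Let $B'$ be the set of such positions in $B$. It is again the intersection of $G_{k-2}$ with an interval. Write $\mathrm{len}(s,t)$ for the set of lengths of strings matched by $(s,t]$. This is an interval with upper end $t-s$. Put
$$J=[0,3\Lambda]\cap\bigcup_{s\in B'}\mathrm{len}(s,e).$$
The positions $s\le e-3\Lambda$ together contribute to $J$ at most one interval, which ends at $3\Lambda$. By Fact 2, the other positions of $B'$ form at most three sets of consecutive integers. Each of these sets contributes at most one interval, because the upper ends $e-s$ are consecutive. So $J$ is a union of at most four intervals.

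Let $(e,f]$ be the longest interval after $e$ that consists of wildcards. Then $(f,H]$ is empty or begins with a token 1, and it has no token 0. Therefore $q\in[\Lambda,3\Lambda]$ lies in $Q(B')$ exactly when there are integers $i,i'$ with
$$i\in J,\qquad i\le q\le i',\qquad i'-i\in\mathrm{len}(e,f),\qquad 4\Lambda-i'\in\mathrm{len}(f,H).$$
Replace $J$ by one of its intervals. Every constraint is then an integer bound on a variable or on a difference of two variables. Given solutions for $q_1$ and $q_2$, and an integer $q$ between them, take the convex combination with value $q$ and round $i$ and $i'$ down. This preserves all constraints. Hence each interval of $J$ yields at most one interval of values of $q$. □

We now construct the programs. A *left track* is specified by $j_0\in[0,k-2]$ and $i\in[1,12k]$. At time $j_0$ its value is the left end of the $i$th block of $F_{j_0}$. At each later time $j$, the map $\varphi_j$ is applied to its value. It is undefined before time $j_0$, and from the first time that the required value does not exist. *Right tracks* are defined likewise with right ends and $\psi_j$. There are at most $12k^2$ tracks of each kind. By Claims 1 and 2, every block of $R_{k-2}$ equals $G_{k-2}\cap[a,b]$, where $a$ and $b$ are the final values of a left track and a right track.

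Call $q\in(\Lambda,3\Lambda]$ a *jump* of a set if the set contains exactly one of $q$ and $q-1$. The critical values are the jumps of $Q(R_{k-2})$. This set is the union of the sets $Q(B)$ over the blocks $B$ of $R_{k-2}$, and a jump of a union is a jump of one of its members. By Claim 3, each $Q(B)$ has at most ten jumps.

For each left track, each right track and each $i\in[1,10]$, take the program that follows the two tracks and outputs the $i$th jump of $Q(G_{k-2}\cap[a,b])$. It outputs 0 if this is undefined. The program stores two track values and the last run length, so its width is at most $(n^2+2)^2(2\Lambda+1)\le n^6$. There are at most $10(12k^2)^2=1440k^4$ programs. □

## 4 Best Consensus Motif Problem is Inapproximable

The main result of the paper is the following.

**Theorem 2** *Let $\epsilon>0$. It is NP-hard under randomized reductions to distinguish the following two cases for a yes-no sample $S$.*

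*(1) Some regular pattern $\pi$ has $\mathrm{cost}(S,\pi)=m$.*

*(2) Every motif $\pi$ of type $\Omega_\infty$ has $\mathrm{sep}(S,\pi)\le m/n^{1-\epsilon}$.*

*This holds even if $m=n^2$, the sample consists of $2m$ distinct binary strings of length $n$, and the two strings of each pair differ in exactly one position.*

**Proof.** We use the following theorem of Cheng and Wan [8]; see also [6, Theorem 1.3(a)], where it is proved without the PCP theorem.

> For every constant $\gamma>1$, given a linear code $C\subseteq\mathbb F_2^\nu$ and an integer $d\in[1,\nu]$, it is NP-hard to distinguish the case that some nonzero word of $C$ has weight at most $d$ from the case that all nonzero words have weight greater than $\gamma d$.

We call these the *light case* and the *heavy case*. The construction has an integer parameter $c$, and uses
$$g=40(c+10),\qquad\gamma=2g.$$
The analysis requires only that $1\le c\le\sqrt\nu$ and that $\nu$ exceed an absolute constant. For the theorem we take $c=\lceil30/\epsilon\rceil$, and append zero coordinates to $C$ if necessary. Put
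$$h=\lceil c\log\nu\rceil,\qquad r=4\nu^3,\qquad\theta=r/2-\nu^2,\qquad\Lambda=8r2^h,$$
$$K=h\bigl(r(2\nu+2)+2\bigr),\qquad k=2K+2,\qquad n=2\Lambda k.$$
Then
$$hr\nu\le k\le\nu^5,\qquad \nu^c\le2^h\le n\le\nu^92^h\le\nu^{c+10}.\tag{1}$$

Choose a dyadic rational $\lambda$ with $0<\lambda<1$ and
$$1/\nu\le\lambda^d\le2/\nu.\tag{2}$$
A search on a dyadic grid of mesh at most $\nu^{-2}$ finds one, since $t^d$ has derivative at most $\nu$ for $0\le t\le1$. Let $\mathcal D_1$ be the uniform distribution on $\{0,1\}^\nu$. To draw from $\mathcal D_0$, take a uniform word of the dual code $C^\perp$ and flip each bit independently with probability $(1-\lambda)/2$.

One pair is generated as follows.

1. Choose $y=\sum_{j=0}^{h-1}y_j2^j$ uniformly from $[0,2^h-1]$, where $y_j\in\{0,1\}$. For each $j$, draw $r$ vectors $x^{j,1},\dots,x^{j,r}$ from $\mathcal D_{y_j}$, all independently.

2. Put $u_j=2^{j+1}$. For a vector $x$, define the integer sequence
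$$A_j(x)=(u_jx_1,\dots,u_jx_\nu,\ 0,\ -u_jx_1,\dots,-u_jx_\nu,\ 0).$$
*Stage* $j$ is the sequence $A_j(x^{j,1}),\dots,A_j(x^{j,r}),\ 2u_j\theta,\ -2u_j\theta$. Let $a_1,\dots,a_K$ be the concatenation of the stages $h-1,h-2,\dots,0$.

3. Put $\ell=(2\Lambda,\,2\Lambda+a_1,\,2\Lambda,\,2\Lambda+a_2,\,\dots,\,2\Lambda,\,2\Lambda+a_K)$ and output
$$\alpha=w(\ell,\,2\Lambda+4ry),\qquad\beta=w(\ell,\,2\Lambda+4ry-1).$$

The numbers $a_i$ have sum zero and absolute value at most $r2^h$, so $\ell$ is admissible. The strings $\alpha$ and $\beta$ differ in one position. The sample $S$ consists of $m=n^2$ independent pairs and is produced in time $\nu^{O(c)}$.

By (2), $\nu(1-\lambda)\ge1-\lambda^d\ge1/2$. Under either distribution, a given vector therefore has probability at most $((1+\lambda)/2)^\nu\le\exp(-1/4)$. Each string determines all of its vectors, so two given pairs share a string with probability at most $\exp(-r/4)$. Hence the $2m$ strings are distinct with probability $1-o(1)$.

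We first treat the light case. An *instruction list* is a sequence of $K$ instructions, each of which is ADD or ROUND$(P)$ for an integer $P\ge2$. On input $a_1,\dots,a_K$ it computes $v_0=0$ and
$$v_i=\begin{cases}v_{i-1}+a_i&\text{if instruction } i\text{ is ADD},\\ P\lfloor v_{i-1}/P\rfloor&\text{if instruction } i\text{ is ROUND}(P).\end{cases}$$

CLAIM 4. For every instruction list there is a regular pattern $\pi$, independent of the input, such that whenever $|v_i|<\Lambda$ for all $i$,
$$\pi\text{ accepts }w(\ell,q)\iff q\ge2\Lambda-v_K.$$

*Proof.* Let $b_0=0$. Put $b_i=b_{i-1}+4\Lambda$ if instruction $i$ is ADD, and $b_i=b_{i-1}+2\Lambda+1$ otherwise. The pattern has $b_K+2\Lambda+1$ components, defined as follows.

- The first $\Lambda$ components are variables.
- *Segment* $i$ has the indices $(b_{i-1}+\Lambda,\,b_i+\Lambda]$. For ADD, all its components are variables. For ROUND$(P)$, those with index congruent to $b_i$ modulo $P$ are variables and the others are 0.
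- The components with indices in $(b_K+\Lambda,\,b_K+2\Lambda]$ are 0, and the last component is a variable.

Every component can take a single letter 0. Let $s_i$ be the largest $s$ such that $\pi_1\cdots\pi_s$ accepts the first $2i$ runs, with $s_0=0$. We prove by induction that $s_i$ exists and equals $b_i+v_i$.

A variable may be shortened to any nonempty prefix of its value, and each component takes at least one letter. This gives the following bound for every match.

(∗) The $t$th letter after the first $2i$ runs is covered by a component of index at most $s_i+t$.

*Case 1.* Instruction $i$ is ADD. By (∗), $s_i\le s_{i-1}+4\Lambda+a_i=b_i+v_i$. To attain this bound, continue from $s_{i-1}$ and give one letter to each component. The ones fall on the indices $(s_{i-1}+2\Lambda,\,b_i+v_i]$. These lie in segment $i$, so they are variables.

*Case 2.* Instruction $i$ is ROUND$(P)$. Segment $i$ is now $[b_i-\Lambda,b_i+\Lambda]$. The run of ones must be covered by consecutive variables. By (∗), the first of them has index at most $s_{i-1}+2\Lambda+1=b_i+v_{i-1}$. The last variable at or before this index is $\pi_{b_i+v_i}$, and it is followed by a 0. Thus $s_i\le b_i+v_i$.

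The number of components strictly between the indices $s_{i-1}$ and $b_i+v_i$ is $2\Lambda+v_i-v_{i-1}$, which lies in $[0,2\Lambda]$. Give one zero to each of them, and give the rest of the two runs to $\pi_{b_i+v_i}$. This attains the bound and completes the induction.

If $\pi$ accepts $w(\ell,q)$, its last constant, of index $b_K+2\Lambda$, lies at or before the last zero of the string. By (∗), $b_K+2\Lambda\le s_K+q$, that is, $q\ge2\Lambda-v_K$. Conversely, suppose that this inequality holds. Give one zero to each of the $2\Lambda-v_K$ components after index $s_K$, and give the remaining letters to the final variable. □

CLAIM 5. In the light case there is a regular pattern for which a random pair is good with probability at least $1-h\exp(-\nu/2)$.

*Proof.* Let $T$ be the support of a nonzero word of $C$ of weight at most $d$. Assign instructions to the places of stage $j$ as follows.

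- In each $A_j(x)$, the places of $u_jx_p$ and $-u_jx_p$ get ADD if $p\in T$, and ROUND$(2)$ otherwise.
- The two remaining places of each $A_j(x)$ get ROUND$(2u_j)$.
- The place of $2u_j\theta$ gets ADD, and the place of $-2u_j\theta$ gets ROUND$(2u_jr)$.

All computed values are even, so ROUND$(2)$ changes nothing. Suppose that stage $j$ begins with a multiple of $2u_jr=4r2^j$. If $x$ has $t$ ones in $T$, then processing $A_j(x)$ changes the value by
$$2u_j\bigl(\lfloor t/2\rfloor+\lfloor-t/2\rfloor\bigr).$$
This is $-2u_j$ if $t$ is odd and 0 otherwise.

Let $Z_j$ be the number of vectors of stage $j$ for which $t$ is odd. Just before the last instruction of the stage, the total change is $2u_j(\theta-Z_j)$. After it, the total change is $-4r2^j\hat y_j$, where $\hat y_j=1$ if $Z_j>\theta$ and $\hat y_j=0$ otherwise. So the divisibility assumption passes to the next stage, and
$$v_K=-4r\sum_j\hat y_j2^j.$$
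Stage $j$ begins with absolute value at most $4r(2^h-2^{j+1})$. During the stage, the value stays within $2u_jr+u_j\nu\le5r2^j$ of its initial value. Hence $|v_i|<\Lambda$ throughout, and Claim 4 applies.

Under $\mathcal D_1$, the number $t$ is odd with probability $1/2$. Every word of $C^\perp$ has an even number of ones in $T$. Under $\mathcal D_0$ the probability is therefore $(1-\lambda^{|T|})/2\le1/2-1/(2\nu)$. Thus $Z_j$ has mean $\theta+\nu^2$ if $y_j=1$, and mean at most $\theta-\nu^2$ if $y_j=0$. Hoeffding's inequality gives
$$\Pr[\hat y_j\ne y_j]\le\exp(-2\nu^4/r)=\exp(-\nu/2).$$
If all digits are correct, then $v_K=-4ry$, and the pattern accepts $\alpha$ and rejects $\beta$. □

By (1), $mh\exp(-\nu/2)=o(1)$. In the light case, this pattern is therefore perfect for $S$ with probability $1-o(1)$.

We turn to the heavy case. The next claim is a version of [12, Lemma 6.3] for our noise rate, and we include the argument of that paper.

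CLAIM 6. In the heavy case, if $f:\{0,1\}^\nu\to\{0,1\}$ is computed by a read-once program of width $W$, then
$$\bigl|\mathbb E_{\mathcal D_0}f-\mathbb E_{\mathcal D_1}f\bigr|\le\nu W\lambda^{gd}.$$

*Proof.* Put $\kappa=gd$ and $\chi_U(x)=(-1)^{\sum_{p\in U}x_p}$. Let $D$ be uniform in $C^\perp$, and let $X$ be $D$ after the bit flips. Since $C$ has no nonzero word of weight at most $2\kappa$, we have $\mathbb E\chi_U(D)=0$ for $0<|U|\le2\kappa$. Also $\mathbb E[\chi_U(X)\mid D]=\lambda^{|U|}\chi_U(D)$.

Let $f_{i,z}(x_1,\dots,x_i)$ indicate that the state after $i$ steps is $z$. Let $f'_{i,z}(x_{i+1},\dots,x_\nu)$ be the output obtained from that state. For every $i$ we have $f=\sum_zf_{i,z}f'_{i,z}$. In the Fourier expansion of $f$, group the sets of size at least $\kappa$ by their $\kappa$th smallest element. This gives
$$f=\sum_{|U|<\kappa}\hat f(U)\chi_U+\sum_{i,z}M_{i,z}f'_{i,z},\qquad M_{i,z}=\sum_{|U|=\kappa,\ \max U=i}\hat f_{i,z}(U)\chi_U.$$
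At $X$, the first sum has expectation $\hat f(\emptyset)=\mathbb E_{\mathcal D_1}f$. Given $D$, the factors $M_{i,z}(X)$ and $f'_{i,z}(X)$ are independent, and the second is 0 or 1. Hence
$$\bigl|\mathbb E[M_{i,z}(X)f'_{i,z}(X)]\bigr|\le\lambda^\kappa\,\mathbb E|M_{i,z}(D)|\le\lambda^\kappa\bigl(\mathbb E\,M_{i,z}(D)^2\bigr)^{1/2}\le\lambda^\kappa.$$
The last step uses Parseval's identity for $f_{i,z}$ and the fact that the characters of degree $\kappa$ are orthonormal under $D$. There are at most $\nu W$ pairs $(i,z)$. □

CLAIM 7. In the heavy case, each fixed motif of type $\Omega_\infty$ separates a random pair with probability at most $\nu^{30}/(6n)$.

*Proof.* Consider one of the programs given by Theorem 1, and put $W=n^6$. Say that it *succeeds* if it outputs $2\Lambda+4ry$.

Fix $y$ and all vectors except one, say $x$. The program then makes two consecutive passes over the bits of $x$, and all its other items are fixed. For a state $z$, consider the event that the first pass ends in $z$ and that the rest of the computation, started from $z$, succeeds. A read-once program of width $W^2$ decides this event by running the two passes side by side. Success is the disjoint union of at most $W$ such events. By Claim 6, making $x$ uniform changes the probability of success by at most $\nu W^3\lambda^{gd}$.

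The vectors are independent given $y$, so we may make them uniform one at a time. By (1) and (2), the total change is at most
$$hr\nu\,n^{18}(2/\nu)^g\le n^{19}\nu^{-20(c+10)}\le1/n\le2^{-h}.$$
When all vectors are uniform, the output is independent of $y$, and success has probability at most $2^{-h}$. The true probability of success is thus at most $2^{1-h}$.

If the motif separates the pair, then $2\Lambda+4ry$ is critical, so some program of the family succeeds. By (1), this has probability at most
$$2880k^42^{-h}\le2880\nu^{29}/n\le\nu^{30}/(6n).\qquad\square$$

A sum of independent indicators with mean at most $R/6$ reaches $R$ with probability at most $2^{-R}$, by the Chernoff bound. Apply this to $\mathrm{sep}(S,\pi)$ with $R=\nu^{30}n$. By (1), $R\ge4n\log n$, while there are at most $n^{3n}$ reduced motifs. In the heavy case we therefore have, with probability $1-o(1)$,
$$\mathrm{sep}(S,\pi)\le\nu^{30}\,m/n\quad\text{for every motif }\pi\text{ of type }\Omega_\infty.\tag{3}$$
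For $c=\lceil30/\epsilon\rceil$, (1) gives $\nu^{30}\le n^\epsilon$. This completes the proof of Theorem 2. □

**Corollary 1** *Consider randomized polynomial-time algorithms for the BCM problem for $\Omega_\infty$. The following hold even on samples that have a perfect regular pattern.*

*(1) Unless NP = RP, no such algorithm has ratio $n^{1-\epsilon}$ or $m^{1/2-\epsilon}$ for any $\epsilon>0$.*

*(2) No such algorithm has ratio $n/2^{(\log\log n)^3}$ for all large $n$, unless for every $\delta>0$ SAT has a randomized algorithm with running time $O(2^{N^\delta})$ on inputs of size $N$.*

**Proof.** For (1), apply Theorem 2 with $\epsilon/2$ and compute the cost of the motif returned.

For (2), start from a code of length $\nu_0$ with gap $\gamma=2$, and fix $0<\delta<1$. Put $c=\lceil\nu_0^\delta\rceil$ and $t=\lceil\log(80(c+10))\rceil$. The $t$th tensor power of the code has length $\nu=\nu_0^t\ge c^2$, and its minimum distance is the $t$th power of the original one [6, Fact 2.3]. The gap is now at least $2g$, so the construction above applies. It takes time $\nu^{O(c)}=2^{O(\nu_0^\delta\log^2\nu_0)}$.

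Since $\log\nu=O(\log^2\nu_0)$ and $\log\log n\ge\delta\log\nu_0$, we have $\nu^{30}<2^{(\log\log n)^3}$ for large $\nu_0$. By (3), the algorithm distinguishes the two cases. Finally, $\nu_0$ is polynomial in $N$, and $\delta$ may be arbitrarily small. □

A *$t$-motif classifier* applies an arbitrary Boolean function to the answers of $t$ motifs of type $\Omega_\infty$. Unions, weighted votes and decision trees are special cases.

**Corollary 2** *Let $\epsilon>0$. Unless NP = RP, no polynomial-time algorithm learns regular patterns under arbitrary distributions on $\{0,1\}^n$ to accuracy $1/2+n^{-\epsilon/2}$, if its hypotheses are $t$-motif classifiers with $t\le n^{1-\epsilon}$ that can be evaluated in polynomial time.*

**Proof.** Apply Theorem 2 with $\epsilon/2$. Run the learner on the uniform distribution over the $2m$ strings, with each $\alpha$ labeled positive and each $\beta$ negative. In case (1), the labels agree with a regular pattern that has at most $n$ components. In case (2), the motifs of any such classifier together separate at most $mn^{-\epsilon/2}$ pairs. The classifier errs on exactly one string of every other pair, so its accuracy is at most $(1+n^{-\epsilon/2})/2$. Evaluating the hypothesis on the sample distinguishes the two cases. □

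For the bare existence of a perfect motif, a deterministic reduction is available. Here examples can force the shape of the motif, as they do in [21].

**Theorem 3** *Deciding whether a sample has a perfect motif of type $\Omega_\infty$ is NP-complete, even if the sample is $P\times N$ for disjoint sets $P$ and $N$ of binary strings.*

**Proof.** A reduced motif is a certificate, so the problem is in NP. Given a 3-CNF formula with $M$ clauses, put $p=4M+1$ and $b=(10)^p1$. Call the $i$th zero of $b$ *cell* $i$. The cells $4j-2,4j-1,4j$ carry the literals of clause $j$, and the other cells are *buffers*. For a set $I$ of cells, let $b_I$ be $b$ with the zeros of these cells doubled.

- $P$ contains $b$ and $1^{2p+1}$. For each clause it also contains the *clause string*, obtained from $b$ by replacing the factor $1010101$ that contains the clause's cells by $1^8$.
- $N$ contains $1^{2p}$ and the strings obtained from $b$ by changing one 1 to 0. It also contains $b_{\{i\}}$ for each buffer $i$, and $b_{\{i,j\}}$ for any two cells with complementary literals.

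A perfect motif accepts $1^{2p+1}$, so it has no component 0. The lengths of the all-one strings it accepts form an interval. Since it rejects $1^{2p}$, the minimum lengths of its components have sum $2p+1$. On strings of this length, each component takes its minimum length. The examples of this length then force the form
$$1\,g_1\,1\,g_2\cdots g_p\,1,$$
where each $g_i$ is one component containing both 0 and 1.

For a motif of this form, call cell $i$ *open* if $g_i$ admits length two. The string $b_I$ has exactly $p+1$ ones, so it is accepted if and only if all cells of $I$ are open. A match of a clause string gives two letters to exactly one open cell. All constants then fall on ones if and only if this cell belongs to the clause or is one of the two adjacent buffers.

Hence the motif is perfect if and only if no buffer is open, each clause has an open cell, and no two open cells carry complementary literals. Such a choice of open cells exists if and only if the formula is satisfiable. □

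## 5 Approximating the Best Consensus Motif Problem within $O(n)$

The upper bound that matches Corollary 1 is elementary. We also record the corresponding facts for $\Omega_1$. For that type, the guarantee stated in [21] is $\frac m4\bigl(\frac{s+1}{2s}\bigr)^{n-1}$ pairs, where $s=|\Sigma|$.

**Theorem 4**

*(1) For every sample, a motif of type $\Omega_\infty$ with cost at least $m/(9n)$ can be found in polynomial time.*

*(2) If all strings have length $n$, a motif of type $\Omega_1$ with cost at least $m/(4n)$ can be found in polynomial time. Unless P = NP, no polynomial-time algorithm for $\Omega_1$ has ratio $n^{1-\epsilon}$ on such samples for any $\epsilon>0$.*

**Proof.** (1) Divide the pairs with $|\alpha|\ne|\beta|$ into at most $n$ groups according to $l=|\alpha|$. All pairs of such a group are good for $\Sigma^{[l,l]}$.

Divide the other pairs into at most $2n$ groups, according to the first position $j$ where $\alpha$ and $\beta$ differ and to whether $j$ is their last position. For such a group, use $j-1$ components $\Sigma$, then a class $z$, and then $\Sigma^+$ if $j$ is not last. For a uniformly random subset $z$ of $\Sigma$, each pair of the group is good with probability $1/4$. Fixing the letters one at a time by conditional expectations gives a nonempty $z$ for which at least a quarter of the group is good.

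If $M$ is the greatest cost among these motifs, then $m\le nM+2n\cdot4M=9nM$.

(2) There are now at most $n$ groups, and $\Sigma^+$ can be replaced by $n-j$ components $\Sigma$. This gives cost at least $m/(4n)$.

For the lower bound, take a graph on the vertices $1,\dots,n$. Let $\alpha^{(v)}$ be the characteristic vector of the neighbors of $v$, and let $\beta^{(v)}$ be the same vector with position $v$ changed to 1. If pair $v$ is good for a motif of type $\Omega_1$, then its $v$th component excludes 1, so no neighbor of $v$ has a good pair. Conversely, given an independent set, put 0 at its positions and $\Sigma$ elsewhere. This makes all of its pairs good. The optimum is thus the independence number, which is NP-hard to approximate within $n^{1-\epsilon}$ [22]. □

For $\Omega_1$, a perfect motif can be found in polynomial time whenever one exists [21]. Theorem 2 shows that variable gaps remove almost all the benefit of this promise.

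## 6 Conclusion

Assuming NP ≠ RP, the BCM problem for $\Omega_\infty$ can be approximated within $O(n)$ but not within $n^{1-\epsilon}$, even when a regular pattern fits the sample exactly. Combining $n^{1-\epsilon}$ motifs does not avoid the difficulty, and deciding whether a perfect motif exists is NP-complete.

Three questions remain. First, we do not know whether the reduction of Theorem 2 can be made deterministic. Second, in terms of the number of pairs, our lower bound is $m^{1/2-\epsilon}$, while the obvious upper bound is $m$. Third, Theorem 2 uses the pairing of the strings. If its positive and negative strings are combined into a product sample $P\times N$, then in case (2) every motif accepts nearly equal fractions of $P$ and $N$. This excludes every constant ratio below 4 for product samples unless NP = RP, but our argument gives no larger bound for them.

## References

[1] Alekhnovich, M., More on average case vs approximation complexity, *Proc. 44th IEEE Symposium on Foundations of Computer Science*, 2003, 298–307.

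[2] Angluin, D., Aspnes, J., Eisenstat, S. and Kontorovich, A., On the learnability of shuffle ideals, *J. Machine Learning Research* **14** (2013) 1513–1531.

[3] Arikawa, S., Miyano, S., Shinohara, A., Kuhara, S., Mukouchi, Y. and Shinohara, T., A machine discovery from amino acid sequences by decision trees over regular patterns, *New Generation Computing* **11** (1993) 361–375.

[4] Attias, I., Reyzin, L., Srebro, N. and Vardi, G., On the hardness of learning regular expressions, arXiv:2510.04834, 2025.

[5] Bairoch, A., PROSITE: a dictionary of sites and patterns in proteins, *Nucleic Acids Res.* **19** (1991) 2241–2245.

[6] Bhattiprolu, V., Guruswami, V., Lee, E. and Ren, X., Inapproximability of finding sparse vectors in codes, subspaces, and lattices, arXiv:2410.02636.

[7] Chalermsook, P., Laekhanukit, B. and Nanongkai, D., Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs, arXiv:1408.0828, 2014.

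[8] Cheng, Q. and Wan, D., A deterministic reduction for the gap minimum distance problem, *IEEE Trans. Inform. Theory* **58** (2012) 6935–6941.

[9] Dumer, I., Micciancio, D. and Sudan, M., Hardness of approximating the minimum distance of a linear code, *IEEE Trans. Inform. Theory* **49** (2003) 22–37.

[10] Durrett, R., Oriented percolation in two dimensions, *Ann. Probab.* **12** (1984) 999–1040.

[11] Feldman, V., Optimal hardness results for maximizing agreements with monomials, *Proc. 21st IEEE Conference on Computational Complexity*, 2006.

[12] Forbes, M.A. and Kelley, Z., Pseudorandom generators for read-once branching programs, in any order, arXiv:1808.06265, 2018.

[13] Haramaty, E., Lee, C.H. and Viola, E., Bounded independence plus noise fools products, *SIAM J. Comput.* **47** (2018) 493–523.

[14] Khot, S. and Saket, R., On the hardness of learning intersections of two halfspaces, *J. Comput. System Sci.* **77** (2011) 129–141.

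[15] Koch, C., Strassle, C. and Tan, L.-Y., Fast decision tree learning solves hard coding-theoretic problems, arXiv:2409.13096, 2024.

[16] Michael, M., Nicolas, F. and Ukkonen, E., On the complexity of finding gapped motifs, arXiv:0802.0314, 2008.

[17] Miyano, S., Shinohara, A. and Shinohara, T., Which classes of elementary formal systems are polynomial-time learnable?, *Proc. Second Workshop on Algorithmic Learning Theory*, 1991, 139–150.

[18] Navarro, G. and Raffinot, M., Fast and simple character classes and bounded gaps pattern matching, with applications to protein searching, *J. Comput. Biol.* **10** (2003) 903–923.

[19] Shimozono, S., Arimura, H. and Arikawa, S., Efficient discovery of optimal word-association patterns in large text databases, *New Generation Computing* **18** (2000) 49–60.

[20] Takeda, M., Inenaga, S., Bannai, H., Shinohara, A. and Arikawa, S., Discovering most classificatory patterns for very expressive pattern classes, *Proc. Sixth International Conference on Discovery Science*, 2003.

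[21] Tateishi, E., Maruyama, O. and Miyano, S., Extracting best consensus motifs from positive and negative examples, RIFIS-TR-CS-115, Research Institute of Fundamental Information Science, Kyushu University, 1995.

[22] Zuckerman, D., Linear degree extractors and the inapproximability of max clique and chromatic number, *Theory of Computing* **3** (2007) 103–128.
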